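# A Nonmonotone Conjugate Gradient Type Algorithm with an O(k^{-3/2}) Rate for Smooth Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Function values are often built into conjugate gradient (CG) formulas in the hope of obtaining faster methods. In this paper they are used to obtain a provable acceleration. An algorithm of the two-term CG form is given for functions whose gradient has a known Lipschitz constant L. The CG parameter and the steplength are selected together by a nonmonotone search along a parabola. An iteration costs one gradient and a logarithmic number of function values, and the directions need not be descent directions. For convex functions with a minimizer, the error at iteration k is O(k^{-3/2}). For strongly convex functions with condition number κ, relative accuracy ε is reached in O(κ^{2/3} log(1/ε)) iterations if κ is known, and in O(κ^{2/3} log(κ/ε)) iterations otherwise. The bounds do not depend on the dimension. The first two also hold in expectation when the search is replaced by a random choice. With fixed parameters, the gradients tend to zero for nonconvex functions that are bounded below.

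**Key Words.** conjugate gradient; function value information; nonmonotone search; heavy ball method; complexity.

**AMS subject classifications.** 90C25, 90C26, 90C60.

## 1. Introduction

We study the problem

$$\min_{x\in\Re^n} f(x), \tag{1.1}$$

where the gradient of $f$ is Lipschitz continuous with constant $L$. Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. A nonlinear CG method produces the points

$$x_{k+1}=x_k+\alpha_kd_k,\quad k=1,2,\cdots, \tag{1.2}$$

from the directions

$$d_1=-g_1,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k. \tag{1.3}$$

Much of the subject is a search for good scalars $\beta_k$ and $\alpha_k$ (see for instance [9]). Let $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Yuan and Zhang [21] modified the Hestenes-Stiefel formula by means of the quantity

$$\rho_k=2(f_k-f_{k+1})+(g_k+g_{k+1})^Ts_k \tag{1.4}$$

from [20], and combined it with the nonmonotone line search of [22]. They studied global convergence and reported good numerical results, but gave no rate. Their work raises the following question: *can function values and a nonmonotone search make the recursion (1.2)-(1.3) provably faster?*

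On smooth convex functions, steepest descent has error $O(1/k)$. On strongly convex functions with condition number $\kappa$, it halves the error in $O(\kappa)$ iterations. Nesterov's method [15] improves these orders to $O(k^{-2})$ and $O(\sqrt\kappa)$, and so does the hybrid of Karimi and Vavasis [11]. Both take steps that are not of the form (1.2)-(1.3).

For that form, most known results are negative. The classical formulas with exact line search do not improve on steepest descent in the worst case [5, 14]. Neither does exact minimization over the plane spanned by the gradient and the previous step [12]. Polyak's heavy ball method [16] is also a case of (1.2)-(1.3), and with constant parameters it does not improve the order $\kappa$ [7]. For deterministic heavy ball schedules fixed in advance, with momenta in $[0,1)$, Ma and Zhang [13] proved a lower bound of order $1/(k^{1.618\ldots}\log k)$. The best dimension-free guarantees for (1.2)-(1.3) that we know in the literature have $\beta_k=0$. They are the orders $k^{-1.271\ldots}$ and $\kappa^{0.786\ldots}$ of the silver stepsizes of Altschuler and Parrilo [1, 2].

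We answer the question positively, with a method that has the following properties.

- It has the form (1.2)-(1.3) with $\alpha_k>0$ and $\beta_k>0$. Gradients are evaluated only at the iterates.
- It attains the orders $k^{-3/2}$ and $\kappa^{2/3}$ in every dimension, with no assumption on second derivatives.
- With fixed parameters it is globally convergent for nonconvex functions that are bounded below.

The method needs the constant $L$. It gives up the Wolfe conditions and the descent property of $d_k$, and decreases a reference value instead.

Section 2 explains the idea and states the algorithm. Section 3 proves the decrease of the reference value and the global convergence. The rates are proved in Section 4, and Section 5 concludes.

Dividing $f$ by $L$ preserves the form (1.2)-(1.3). **The algorithm and all proofs are therefore written for $L=1$.** For general $L$, the algorithm is applied to $f/L$.

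## 2. Motivation and Algorithm

### 2.1. Motivations based on the function value term

This subsection is informal, and its estimates are not used later. The leapfrog discretization [10] of the equation $\ddot x=-\nabla f(x)$, with time steps $\tau_k$, is

$$x_{k+1}=x_k+\tau_kp_k-\tfrac12\tau_k^2g_k,\qquad p_{k+1}=p_k-\tfrac12\tau_k(g_k+g_{k+1}).$$

It has the form (1.2)-(1.3). In one step, the energy $f_k+\frac12\|p_k\|^2$ changes by exactly

$$-\tfrac12\rho_k+\tfrac18\tau_k^2\left(\|g_{k+1}\|^2-\|g_k\|^2\right).$$

For constant steps $\tau_k=h$ the second term telescopes. So the quantity (1.4) measures the energy created by the discretization. Its relative size can be $h^2$, and a friction strong enough to remove it slows the method to the speed of steepest descent.

Now $\rho_k$ is twice the error of the trapezoidal rule for the derivative of $f$ along the step. Suppose that one node is drawn independently and uniformly from each cell of a grid of width $h$. The trapezoidal weight of an interior node depends only on its two neighbours and has mean $h$. Apart from end effects, the rule is then unbiased, however rough the integrand is. We shall see that this reduces the relative energy error from $h^2$ to $h^4$.

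Moreover, the mean of a derivative over an interval is a difference quotient of function values. Hence a node that is nearly as good as the average can be found by bisection, with no extra gradients and no randomness.

Stratified quadrature goes back to Haber [8], and choosing nodes one at a time is the method of conditional expectations [17]. Random evaluation times have been used in sampling [4, 18] and in a version of Nesterov's method [6]. The argument in Section 4 follows the usual energy analysis of damped second order equations [3, 19]. What is new here is the reference value (2.5), its fourth order estimate for functions that only have a Lipschitz gradient, and the resulting search.

### 2.2. Algorithm

Let

$$0<h\le 1/100,\qquad \gamma=20h^3,\qquad J=\lceil\log_2(2/h^2)\rceil. \tag{2.1}$$

The state consists of $x_k$, a vector $p_k$, and a number $a_k\in[0,h]$, which is the time left in the current cell. Define

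$$c_k(t)=x_k+tp_k-\tfrac12t^2g_k,\qquad F_k(t)=f(c_k(t)),\qquad N_k=\left(\|p_k\|^2+\|g_k\|^2\right)^{1/2}.$$

Put $\bar t_k=a_k+h/2$ and

$$S_k=\frac{F_k(a_k+h)-F_k(a_k)}h,\quad \widehat S_k=\frac{F_k(a_k+2h)-F_k(a_k+h)}h,\quad b_k=\frac{\widehat S_k-g_k^Tp_k}{a_k+3h/2}. \tag{2.2}$$

The search uses the function

$$\psi_k(t)=F_k(t)-S_kt-\tfrac12b_k(t-\bar t_k)^2, \tag{2.3}$$

which satisfies $\psi_k(a_k)=\psi_k(a_k+h)$. For a function $\varphi$ of one variable, let

$$T_a[\varphi]=\frac{3h+2a}{4h}\varphi(a)+\frac{h-2a}{4h}\varphi(a+h)-\frac{h+2a}4\varphi'(0). \tag{2.4}$$

The reference value $C_k$, which plays the role of the weighted average in [22], is given by

$$V_k=\tfrac12\|p_k\|^2+T_{a_k}[F_k]+\frac{h^2}{16}\|g_k\|^2,\qquad C_k=V_k+\frac\gamma2g_k^Tp_k-2h^3a_kN_k^2. \tag{2.5}$$

The iterations are grouped into consecutive *blocks* of length $M(h)=\lceil1008h^{-4}\rceil$.

**Algorithm 1 (Nonmonotone CG type method)**

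**Step 0:** Choose $x_1\in\Re^n$ and $h\in(0,1/100]$. Set $p_1=0$, $a_1=0$, $k:=1$.

**Step 1:** Set $l=a_k$ and $r=a_k+h$. Repeat $J$ times: let $t=(l+r)/2$; if $\psi_k(t)\ge\psi_k(l)$, set $r:=t$, and otherwise set $l:=t$. Then let $\tau_k=(l+r)/2$.

**Step 2:** Let $v_k=p_k-\frac12\tau_kg_k$ and $x_{k+1}=x_k+\tau_kv_k=c_k(\tau_k)$.

**Step 3:** Let $p_{k+1}=(1-\gamma\tau_k)v_k-\frac12\tau_kg_{k+1}$ and $a_{k+1}=a_k+h-\tau_k$.

**Step 4:** If a block has just ended, decide whether to *refine*. A refinement sets $h:=h/2$, $p_{k+1}:=p_{k+1}/8$, $a_{k+1}:=0$, and updates $\gamma$ and $J$ by (2.1).

**Step 5:** Set $k:=k+1$ and go to Step 1.

We consider three rules for Step 4.

**(R1)** Never refine.

**(R2)** Start with $h=1/100$ and refine after every block.

**(R3)** Start with $h=1/100$. Let $D$ be the decrease of $C_k$ over the block just ended. Refine if the preceding block had the same $h$ and its decrease was less than $2D$.

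An iteration needs one gradient and $J+3$ function values, and (R3) needs at most two more values per block. Only a fixed number of vectors is stored.

**Algorithm 2 (Randomized variant).** Replace Step 1 by drawing $\tau_k$ uniformly from $(a_k,a_k+h)$, with fresh randomness at each iteration. Use (R1) or (R2).

Algorithm 2 evaluates no function values. We write $\mathbb E$ for expectation and $\mathbb E_k$ for expectation given the history before $\tau_k$ is chosen. For Algorithm 1 these symbols can be ignored. For Algorithm 2, every quantity with a fixed index is bounded, so the expectations exist.

## 3. The sufficient decrease property and the global convergence

**Lemma 3.1** *Both algorithms have the form (1.2)-(1.3) with $\alpha_k>0$ and $\beta_k>0$.*

**Proof.** We have $0<\tau_k\le2h$ and $\gamma\tau_k<1$. Let $\vartheta_k=1/8$ if iteration $k$ ends with a refinement, and $\vartheta_k=1$ otherwise. Put $\lambda_1=\tau_1/2$ and $\lambda_{k+1}=(\vartheta_k\tau_k+\tau_{k+1})/2$. With the value of $\gamma$ used in Step 3 of iteration $k$,

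$$v_1=-\lambda_1g_1,\qquad v_{k+1}=\vartheta_k(1-\gamma\tau_k)v_k-\lambda_{k+1}g_{k+1}.$$

Thus (1.2)-(1.3) hold with

$$d_k=\frac{v_k}{\lambda_k},\qquad\alpha_k=\tau_k\lambda_k,\qquad\beta_k=\vartheta_k(1-\gamma\tau_k)\frac{\lambda_k}{\lambda_{k+1}}.\qquad\square$$

**Assumption 3.1** (i) $f$ is differentiable on $\Re^n$, and $\|\nabla f(x)-\nabla f(z)\|\le L\|x-z\|$ for all $x,z$.

(ii) $f^*=\inf f$ is finite.

This assumption is in force from now on, with $L=1$ in the proofs. Define

$$E_k=f_k-f^*+\tfrac12\|p_k\|^2.$$

In the proofs of this section we drop the index $k$. A superscript $+$ denotes the index $k+1$, before any refinement.

Put $P=1.001N$. For $0\le t\le3h$, the Cauchy-Schwarz inequality gives $\|c'(t)\|=\|p-tg\|\le\sqrt{1+9h^2}\,N$. Since $v=c'(\tau/2)$, we have

$$\|c'(t)\|\le P,\qquad\|v\|\le P,\qquad\|y\|\le\tau P. \tag{3.1}$$

For these $t$ we also have $\|\nabla f(c(t))\|\le N+3hP$. Hence $F'(t)=\nabla f(c(t))^Tc'(t)$ is Lipschitz continuous with constant $P^2+(N+3hP)N$, and so

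$$|F'(t)-F'(u)|\le2.1N^2|t-u|,\qquad t,u\in[0,3h]. \tag{3.2}$$

**Lemma 3.2** *For $a\in[0,h]$,*

$$T_a[1]=1,\qquad T_a[t]=0,\qquad T_a[t^2]=h^2/4. \tag{3.3}$$

*If $|\varphi(t)|\le Kt^2$ on $[0,a+h]$, then*

$$|T_a[\varphi]|\le2.25Kh^2. \tag{3.4}$$

*Moreover,*

$$(1-6h^2)E_k\le C_k-f^*\le(1+6h^2)E_k. \tag{3.5}$$

**Proof.** Let $B=(h-2a)/(4h)$. The first two coefficients in (2.4) are $1-B$ and $B$. Hence $T_a[1]=1$, $T_a[t]=a+Bh-(h+2a)/4=0$, and $T_a[t^2]=a^2+Bh(h+2a)=h^2/4$.

For (3.4), use $\varphi'(0)=0$, $|1-B|\le5/4$, $|B|\le1/4$ and $a\le h$.

By (3.2), inequality (3.4) applies to $F(t)-F(0)-tF'(0)$ with $K=1.05N^2$. Together with (3.3), this gives $|T_a[F]-f(x)|\le2.4h^2N^2$. Therefore

$$|C-f^*-E|\le\left(2.4h^2+\frac{h^2}{16}+5h^3+2h^4\right)N^2\le3h^2N^2.$$

Finally, $f^*\le f(x-g)\le f(x)-\frac12\|g\|^2$ shows that $N^2\le2E$. This proves (3.5). $\square$

Define

$$\Psi_k(t)=-\frac{2a_k+3h}4\psi_k'(t)=-\frac{2a_k+3h}4\big(F_k'(t)-S_k\big)+\frac{t-\bar t_k}2\big(\widehat S_k-F_k'(0)\big). \tag{3.6}$$

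The purpose of Step 1 is to secure the following estimate.

**Lemma 3.3** *Both algorithms satisfy $\mathbb E_k\Psi_k(\tau_k)\le h^4N_k^2$.*

**Proof.** For Algorithm 2 the left side is zero, since $\psi(a)=\psi(a+h)$.

In Algorithm 1, the inequality $\psi(r)\ge\psi(l)$ holds initially and is preserved by each bisection. So $\psi'$ has a nonnegative mean on the final interval, whose length is at most $h^3/2$. The number $\widehat S$ is the mean of $F'$ on $[a+h,a+2h]$, so (3.2) gives $|b|\le2.1N^2$. Hence $\psi'$ is Lipschitz continuous with constant $4.2N^2$. The mean distance from the midpoint $\tau$ to a point of the final interval is at most $h^3/8$. Thus $\psi'(\tau)\ge-0.525h^3N^2$. Since $(2a+3h)/4\le5h/4$, the claim follows. $\square$

The next lemma is the main step. It shows that the discretization error is $\Psi_k(\tau_k)$ up to terms of fourth order.

**Lemma 3.4** *For every $\tau_k\in[a_k,a_k+h]$, Steps 2 and 3 give*

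$$V_{k+1}-V_k\le\Psi_k(\tau_k)+4.6h^3\tau_kN_k^2-\gamma\tau_k\left(\|p_k\|^2-0.04N_k^2\right). \tag{3.7}$$

**Proof.** We first treat the term $\frac12\|p\|^2$. Write $p^+=\tilde p-\gamma\tau v$, where $\tilde p=p-\frac\tau2(g+g^+)$. Since $F'(0)=g^Tp$ and $F'(\tau)=(g^+)^T(p-\tau g)$, expanding the square gives

$$\tfrac12\|\tilde p\|^2-\tfrac12\|p\|^2=-\frac\tau2\big(F'(0)+F'(\tau)\big)+\frac{\tau^2}8\|y\|^2.$$

By (3.1) and $\tau\le2h$, the last term is at most $1.01h^3\tau N^2$. Also $\|v-p\|\le hN$ and $\|\tilde p-p\|\le2.03hN$, so $v^T\tilde p\ge\|p\|^2-0.031N^2$. As $\frac12\gamma\tau\|v\|^2\le0.001N^2$, we obtain

$$\tfrac12\|p^+\|^2-\tfrac12\|p\|^2\le-\frac\tau2\big(F'(0)+F'(\tau)\big)+1.01h^3\tau N^2-\gamma\tau\left(\|p\|^2-0.04N^2\right). \tag{3.8}$$

Next we compare the new parabola with the continuation of the old one. From $p^+=c'(\tau)-\frac\tau2y-\gamma\tau v$ we get

$$c^+(t)=c(\tau+t)-w(t),\qquad w(t)=t\left(\frac{\tau+t}2y+\gamma\tau v\right).$$

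Let $0\le t\le a^++h$. Then $\tau+t\le a+2h\le3h$, and (3.1) gives

$$\|w(t)\|\le1.51h\tau Pt,\qquad\|\nabla f(c(\tau+t))-g^+\|\le Pt.$$

Expanding $f$ at $c(\tau+t)$, we find

$$F^+(t)=F(\tau+t)-(g^+)^Tw(t)+\varphi(t),$$

where

$$|\varphi(t)|\le Pt\|w(t)\|+\tfrac12\|w(t)\|^2\le1.52h\tau P^2t^2.$$

The function $(g^+)^Tw(t)$ is a quadratic polynomial in $t$, with no constant term and with leading coefficient $\frac12(g^+)^Ty$. So (3.3) and (3.4) yield

$$T_{a^+}[F^+]\le T_{a^+}[F(\tau+\cdot)]-\frac{h^2}8(g^+)^Ty+3.5h^3\tau N^2. \tag{3.9}$$

The middle term is of third order. It is cancelled by the last term of $V$, because

$$\frac{h^2}{16}\left(\|g^+\|^2-\|g\|^2\right)=\frac{h^2}8(g^+)^Ty-\frac{h^2}{16}\|y\|^2\le\frac{h^2}8(g^+)^Ty. \tag{3.10}$$

Finally, $\tau+a^+=a+h$, so (2.2) and (2.4) give

$$\begin{aligned}
T_a[F]&=F(a+h)-\frac{2a+3h}4S-\frac{\bar t}2F'(0),\\
T_{a^+}[F(\tau+\cdot)]&=F(a+h)+\frac{\tau-\bar t}2\widehat S-\frac{2a+3h-2\tau}4F'(\tau).
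\end{aligned}$$

Comparing with (3.6), we see that

$$T_{a^+}[F(\tau+\cdot)]-T_a[F]-\frac\tau2\big(F'(0)+F'(\tau)\big)=\Psi(\tau). \tag{3.11}$$

Adding (3.8)-(3.10) and using (3.11) proves (3.7). $\square$

**Lemma 3.5 (Sufficient decrease)** *Before any refinement, both algorithms satisfy*

$$\mathbb E_kC_{k+1}\le C_k-h^4N_k^2. \tag{3.12}$$

*Consequently, if $m\le l$ and no refinement separates the states $m$ and $l$, then*

$$h^4\sum_{k=m}^{l-1}\mathbb EN_k^2\le1.001\,\mathbb EE_m,\qquad\mathbb EE_l\le(1+13h^2)\,\mathbb EE_m. \tag{3.13}$$

**Proof.** By (3.1),

$$\|p^+-p+\tau g\|\le\frac\tau2\|y\|+\gamma\tau\|v\|\le0.011\tau N.$$

In particular $\|p^+-p\|\le1.011\tau N\le0.021N$. Since $\|y\|\le\tau\|v\|\le\tau(\|p\|+0.01N)$, we get

$$(g^+)^Tp^+-g^Tp=y^Tp^++g^T(p^+-p)\le\tau\left(\|p\|^2-\|g\|^2+0.05N^2\right).$$

Multiply this by $\gamma/2$ and add (3.7). The change in $V+\frac\gamma2g^Tp$ is then at most

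$$\Psi(\tau)+\tau N^2\left(4.6h^3-0.435\gamma\right)\le\Psi(\tau)-4h^3\tau N^2.$$

Moreover $|N^+-N|\le(\|p^+-p\|^2+\|y\|^2)^{1/2}\le1.5\tau N$, so $(N^+)^2\ge(1-3\tau)N^2$. As $a^+-a=h-\tau$ and $a^+\le h$, it follows that

$$a^+(N^+)^2-aN^2\ge(h-\tau-3h\tau)N^2.$$

Therefore

$$C^+-C\le\Psi(\tau)-2h^4N^2-(2-6h)h^3\tau N^2\le\Psi(\tau)-2h^4N^2.$$

Lemma 3.3 now gives (3.12). Summing (3.12) and using (3.5) gives (3.13). $\square$

**Theorem 3.1** *Let Assumption 3.1 hold, and let Algorithm 1 or 2 be run with rule (R1). Then*

$$\sum_{k=1}^\infty\mathbb E\|g_k\|^2\le1.001\,h^{-4}L(f_1-f^*).$$

*In particular $\lim_{k\to\infty}\|g_k\|=0$, almost surely in the case of Algorithm 2.*

**Proof.** Let $m=1$ and $l\to\infty$ in (3.13), and note that $E_1=f_1-f^*$. A nonnegative series with finite expectation converges almost surely. $\square$

## 4. Complexity Results

**Assumption 4.1** (i) $f$ has a minimizer $x^*$, and $\nabla f(x)^T(x-x^*)\ge f(x)-f^*$ for all $x$.

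(ii) There is $\mu>0$ such that $f(x)-f^*\ge\frac\mu2\|x-x^*\|^2$ for all $x$. We write $\kappa=L/\mu\ge1$.

Part (i) holds for every convex function with a minimizer. Both parts hold for every $\mu$-strongly convex function. Put

$$e_k=x_k-x^*,\qquad Z_k=\tfrac12\|p_k+\gamma e_k\|^2.$$

**Lemma 4.1** *Let Assumptions 3.1 and 4.1(i) hold. Let $m$ and $l=m+M(h)$ index the states at the start and at the end of a block, the latter before any refinement. Then*

$$\mathbb E\left(Z_l+4032E_l\right)\le\mathbb E\left(Z_m+63E_m\right). \tag{4.1}$$

*If Assumption 4.1(ii) also holds and $h^6\le1/\kappa$, then*

$$\mathbb EE_l\le0.22\,\mathbb EE_m. \tag{4.2}$$

**Proof.** Let $H_k=p_k^Te_k+\frac\gamma2\|e_k\|^2$, so that $Z_k=\frac12\|p_k\|^2+\gamma H_k$. Substituting $p_k=v_k+\frac12\tau_kg_k$, $e_{k+1}=e_k+\tau_kv_k$ and the formula of Step 3, we obtain the identity

$$H_{k+1}-H_k=\tau_k\left(1-\frac{\gamma\tau_k}2\right)\|v_k\|^2-\frac{\tau_k}2\left(g_k^Te_k+g_{k+1}^Te_{k+1}\right).$$

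By Assumption 4.1(i), $g_{k+1}^Te_{k+1}\ge0$ and $g_k^Te_k\ge E_k-\frac12\|p_k\|^2$. With (3.1) and $\tau_k\le2h$, this gives

$$H_{k+1}-H_k\le3hN_k^2-\tfrac12\tau_kE_k.$$

Multiply by $\gamma=20h^3$ and sum over the block. Using $\frac12\|p_l\|^2\le E_l$ and (3.13), we get

$$\mathbb EZ_l+\frac\gamma2\sum_{k=m}^{l-1}\mathbb E(\tau_kE_k)\le\mathbb EZ_m+\mathbb EE_l+60h^4\sum_{k=m}^{l-1}\mathbb EN_k^2\le\mathbb EZ_m+63\,\mathbb EE_m. \tag{4.3}$$

By (3.13), $\mathbb EE_k\ge0.99\,\mathbb EE_l$ for $m\le k\le l$. Write $M=M(h)$. For Algorithm 1,

$$\sum_{k=m}^{l-1}\tau_k=Mh+a_m-a_l\ge Mh/2.$$

For Algorithm 2, $\mathbb E_k\tau_k\ge h/2$, and $E_k$ is determined before $\tau_k$ is drawn. In both cases the second term on the left of (4.3) is at least

$$0.99\,\frac{\gamma Mh}4\,\mathbb EE_l=4.95Mh^4\,\mathbb EE_l\ge4032\,\mathbb EE_l.$$

This proves (4.1).

Under the additional hypotheses, $\gamma^2=400h^6\le400\mu$. Hence $Z_m\le\|p_m\|^2+\gamma^2\|e_m\|^2\le800E_m$. Now (4.2) follows from (4.1), because $863/4032<0.22$. $\square$

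**Theorem 4.1** *Let Assumptions 3.1 and 4.1(i) hold, and let Algorithm 1 or 2 be run with rule (R2). There is an absolute constant $K$ such that*

$$\mathbb Ef_k-f^*\le\frac{KL\|x_1-x^*\|^2}{k^{3/2}}\qquad\text{for all }k\ge1.$$

*For Algorithm 1 the bound is deterministic.*

**Proof.** Number the blocks by $j=0,1,\cdots$. Block $j$ has parameters $h_j=2^{-j}/100$ and $\gamma_j=8^{-j}\gamma_0$. Its length is $16^jM_0$, where $M_0=M(1/100)$. Let $\Theta_j$ be the value of $\mathbb E(Z+63E)/\gamma_j^2$ at the start of block $j$.

A refinement divides both $p$ and $\gamma$ by 8. It therefore leaves $Z/\gamma^2=\frac12\|e+p/\gamma\|^2$ unchanged, and it does not increase $E$. Since $63\cdot64=4032$, inequality (4.1) gives $\Theta_{j+1}\le\Theta_j$.

Let $R=\|x_1-x^*\|$. From $p_1=0$ and $E_1\le R^2/2$ we have $\Theta_0\le32R^2/\gamma_0^2$. If iteration $k$ belongs to block $j$, then (3.13) yields

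$$\mathbb Ef_k-f^*\le\mathbb EE_k\le1.002\,\frac{\gamma_j^2\Theta_0}{63}\le64^{-j}R^2.$$

Since $k\le2M_016^j$, we have $64^{-j}\le(2M_0/k)^{3/2}$. $\square$

**Theorem 4.2** *Let Assumptions 3.1 and 4.1 hold. Let Algorithm 1 or 2 be run with rule (R1) and $h=\min\{1/100,\kappa^{-1/6}\}$. Then $M(h)=O(\kappa^{2/3})$ and*

$$\mathbb Ef_k-f^*\le5\cdot4^{-(k-1)/M(h)}(f_1-f^*)\qquad\text{for all }k\ge1.$$

*For Algorithm 1 the bound is deterministic.*

**Proof.** Apply (4.2) to the $\lfloor(k-1)/M(h)\rfloor$ completed blocks, and (3.13) to the remaining iterations. $\square$

Since the reference value is computable, knowledge of $\mu$ can be dispensed with.

**Theorem 4.3** *Let Assumptions 3.1 and 4.1 hold, and let Algorithm 1 be run with rule (R3). There is an absolute constant $K$ such that, for every $\varepsilon\in(0,1/2]$,*

$$f_k-f^*\le\varepsilon(f_1-f^*)\qquad\text{whenever}\quad k\ge K\kappa^{2/3}\log(\kappa/\varepsilon).$$

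**Proof.** Call a maximal run of blocks with the same $h$ a stage. Refinements do not increase $E$. The product of the factors $1+13h^2$ in (3.13), over all stages, is less than $1.002$. Hence

$$E_l\le1.002E_m\qquad\text{for all }l\ge m. \tag{4.4}$$

We may assume that $E_1>0$.

Consider a stage with $h^6\le1/\kappa$. By (4.2) and (3.5), each of its blocks multiplies the nonnegative number $C_k-f^*$ by at most $1/4$. So the decrease over one block is at least three times the decrease over the next, and the stage never ends. Thus every value of $h$ that occurs satisfies

$$h^{-4}\le\max\{10^8,16\kappa^{2/3}\}. \tag{4.5}$$

Assumption 4.1 gives $f_k-f^*\le\|g_k\|\sqrt{2\kappa(f_k-f^*)}$, and therefore $N_k^2\ge E_k/(2\kappa)$. Suppose that $E_k>\varepsilon E_1/2$ for all $k\le\bar k$. By (3.12), every block completed by iteration $\bar k$ has decrease

$$D\ge h^4M(h)\frac{\varepsilon E_1}{4\kappa}\ge\frac{\varepsilon E_1}\kappa.$$

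On the other hand, the first block of a stage has $D\le2E_1$, by (3.5) and (4.4). Each later block that does not end the stage has at most half the decrease of its predecessor. Hence each stage contains at most $2+\log_2(2\kappa/\varepsilon)$ of these completed blocks.

The block lengths grow by the factor 16 from one stage to the next. So (4.5) gives $\bar k=O(\kappa^{2/3}\log(\kappa/\varepsilon))$. Within this number of iterations we therefore reach $E_k\le\varepsilon E_1/2$, and (4.4) finishes the proof. $\square$

In Theorem 4.1, iteration $k$ of Algorithm 1 uses $O(\log(k+1))$ function values. In Theorems 4.2 and 4.3, each iteration uses $O(\log(\kappa+1))$ of them. The exponents are therefore unchanged when all evaluations are counted.

## 5. Conclusion

(i) With suitable positive scalars, the two-term CG recursion attains the order $k^{-3/2}$ on smooth convex functions with a minimizer, and the order $\kappa^{2/3}$ on smooth strongly convex functions. To our knowledge, these are the best dimension-free orders proved for this recursion.

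(ii) The result supports the view taken in [21] that function values are useful in CG methods. Here they give exact averages of a derivative, and so identify steps in which the recursion creates almost no artificial energy. Algorithm 2 shows that randomness can serve the same purpose.

(iii) The method differs from the usual CG codes. It needs $L$, its trial points lie on a parabola, and its directions may point uphill. It does not reduce to the linear CG method on quadratics.

(iv) The absolute constants are very large and have not been optimized. No numerical experiments were made, and no claim is made about practical efficiency.

(v) We do not prove that the exponents $3/2$ and $2/3$ are optimal for (1.2)-(1.3). Nor do we know whether they can be reached by a method with the sufficient descent property.
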